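# Geometric Memory via Training Dynamics: What Weight-Tied Models Learn from the Edges of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model trained only on the edges of a graph often learns embeddings that display the shape of the whole graph. Noroozizadeh et al. (ICML 2026) left this unexplained even for a wide two-layer weight-tied model with cross-entropy loss. They asked why it keeps only a few top eigenvectors, what exactly it learns, and how fast. We answer these questions for gradient flow through the effective token-to-token weights, which Zhu et al. also studied for the reversal curse. On every connected graph and from every full-rank initialization, the model converges to the maximum-entropy Markov chain that dominates the data in the semidefinite order. The excess loss is $O(t^{-1/2})$, and this is tight on path-stars, where the parameters diverge. We determine the exact rank and shape of the embedding for paths, cycles, grids, tori and level-regular trees. The description by top eigenvectors holds approximately on large classes of graphs, but it is false in general: the embedding can be orthogonal to the Fiedler vector. Finally, for a bilinear model that can also express a lookup table, we prove a sharp threshold between the two memories on vertex-transitive graphs.

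## 1 Introduction

Facts stored in a language model are commonly pictured as a lookup table between unrelated embeddings. Noroozizadeh et al. [1] found that models trained to predict a neighbor of a given vertex often do something else. Their embeddings relate vertices that never occur together, which makes multi-hop queries easy. They called this *geometric memory*.

The usual explanations of such structure are a narrow embedding, a regularizer, or multi-hop supervision. Geometric memory appears without any of them. Open Question 2 of [1] isolates the simplest case, a wide two-layer weight-tied model trained with cross-entropy (CE) loss on edges. It asks why, and under what conditions, this model converges to only a few top eigenvectors of the adjacency matrix. It continues: "What exactly is the solution learned and what is the rate of convergence?"

A point of comparison is the analysis of the reversal curse by Zhu et al. [2]. They follow the *effective weight* from token $i$ to token $j$, which is the logit of $j$ on input $i$. When these weights range over all matrices, the CE gradient trains each row separately, so the weights are neither symmetric nor transitive. They trace both failures to the loss and to the space in which the weights are optimized.

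Our setting has the same loss but a different space. With tied embeddings $v_i$, the effective weights form a positive semidefinite matrix, and

$$\|v_i-v_j\|^2=\log\frac{p(i|i)\,p(j|j)}{p(j|i)\,p(i|j)}.$$

The triangle inequality now forces a form of transitivity. The model therefore cannot fit the edges exactly, and the gradient with respect to the effective weights never vanishes. We show that the embeddings collapse into the kernel of this gradient, and we compute the kernel. Our contributions are as follows.

- We identify the limit of training on every connected graph and give the tight worst-case rate (Section 3.1). We do not assume that the parameters stay bounded, since this fails already on path-stars.
- We determine the geometry for paths, cycles, their products and level-regular trees (Section 3.2). On a path-star, the model finds the first step toward any leaf without having seen a path.
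- We prove a quantitative spectral bias and disprove its exact form (Section 3.3).
- We make the embeddings of the bilinear model of [2] trainable and locate the transition between geometric memory and a lookup table (Section 4).

### 1.1 Related works

**Geometric memory and the reversal curse.** The analysis in [1] observes empirically that the embeddings end in the null space of a coefficient matrix. It does not determine the limit or prove convergence. The experiments of [3] show that exact memorization need not produce geometry. Factorized but untied weights are studied through margin maximization in [4, 5].

**Word and node embeddings.** Closest to our model is [6], which studies the same loss by a Taylor expansion at small embeddings and asks whether its nonlinear part is helpful. Other spectral descriptions use negative sampling [7] or a quadratic approximation [8]. Metric recovery is proved in [9] when the data come from a latent metric. Semidefinite formulations and their optimality conditions appear for logistic losses in [10, 11]. Our duality resembles the one between fastest mixing and maximum variance unfolding [12]. To our knowledge, the limit of the softmax model on sparse graphs was not known.

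**Training dynamics of factorized models.** A full-rank factorized flow that *converges* is known to reach the semidefinite optimum. See [13], which also contains a cone argument like our Lemma 2 and an inertia bound on the rank. To handle divergent parameters, we adapt control functions [14] and talwegs [15]. Section 4 uses a conservation law of the type in [16]. A related barrier for negative eigenvalues appears in [17].

## 2 Preliminaries

**Basic notations.** We write $\mathbf 1$ for the all-one vector, $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The number of positive eigenvalues of $M$ is $n_+(M)$, and its $n$-th singular value is $\sigma_n(M)$. In statements about training, the constants in $\lesssim$ and $\asymp$ may depend on the data and the initialization, but not on time.

**Datasets.** The vocabulary is $[n]$ with $n\ge2$. The data are a probability matrix $N$, where $N_{ij}$ is the frequency of input $i$ with label $j$. We assume that its support is strongly connected. Let $\nu=N\mathbf 1$ and $R=\operatorname{diag}(\nu)^{-1}N$.

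Consider a connected simple graph with adjacency matrix $A$ and degree matrix $D$. *Edge sampling* means $N=A/\operatorname{Tr}D$, and *vertex sampling* means $N=D^{-1}A/n$. Statements about graphs cover both unless we specify one.

**Effective weights.** A model produces logits $\Theta\in\mathbb R^{n\times n}$. Its prediction $P$ is the row-wise softmax of $\Theta$ over the whole vocabulary, including the input token. The loss is $\mathcal L(\Theta)=-\sum_{ij}N_{ij}\log P_{ij}$. Set

$$Q=\operatorname{diag}(\nu)P,\qquad G=\nabla\mathcal L(\Theta)=Q-N,\qquad C=G+G^\top .$$

Since $G\mathbf 1=0$, we always have $\mathbf 1^\top C\mathbf 1=0$. Hence $C\succeq0$ implies $C\mathbf 1=0$.

## 3 Tied Embedding Models

The model has embeddings $V\in\mathbb R^{n\times d}$ with $d\ge n$, and logits $\Theta=VV^\top$. Gradient flow is

$$\dot V=-CV. \tag{1}$$

**Reparameterization.** Write $V=U+\mathbf 1\mu^\top$ with $U^\top\mathbf 1=0$, and put $K=UU^\top$ and $b=U\mu$. Adding a constant to a row of $\Theta$ has no effect, so the loss equals

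$$\Phi(K,b)=\mathcal L(K+\mathbf 1b^\top),\qquad (K,b)\in\mathcal K=\{K\succeq0,\ K\mathbf 1=0,\ b^\top\mathbf 1=0\}.$$

Thus $K$ is the geometry, and the mean embedding acts as an output bias $b$.

### 3.1 Main results for the training dynamics

**Proposition 3.1 (Optimal effective weights).** *The function $\Phi$ has compact sublevel sets in $\mathcal K$ and a unique minimizer $(K_*,b_*)$. This is the only point of $\mathcal K$ satisfying*

$$C\succeq0,\qquad CK=0. \tag{2}$$

*Mark all quantities at this point with a star, and let $u_i$ be vectors with Gram matrix $K_*$.*

1. *$Q_*$ uniquely maximizes entropy among probability matrices $Q$ that have the marginals of $N$ and satisfy $Q+Q^\top\succeq N+N^\top$.*
2. *If $N$ is symmetric, then so is $Q_*$, and $\operatorname{rank}K_*\le n_+(N)-1$. Moreover, $K_*\neq0$ exactly when the second eigenvalue $\lambda_2(R)$ is positive.*
3. *In a graph, non-adjacent vertices $i,j$ with different neighborhoods have $u_i\ne u_j$.*

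By (2), $\ker C_*$ contains $\mathbb R\mathbf 1\oplus\operatorname{range}K_*$. We call the data *nondegenerate* if the two spaces are equal.

**Theorem 1 (Limit and rate).** *For every $V_0$ of rank $n$, the flow (1) satisfies $(K_t,b_t)\to(K_*,b_*)$, and hence $P_t\to P_*$. The excess loss $F(t)=\mathcal L(V_tV_t^\top)-\mathcal L_*$ behaves as follows for large $t$.*

1. *In all cases, $F(t)\lesssim t^{-1/2}$.*
2. *If $C_*b_*\ne0$, then $F(t)\asymp t^{-1/2}$ and $\|V_t\|\asymp t^{1/4}$.*
3. *If $C_*b_*=0$ and the data are nondegenerate, then $F(t)$ decays exponentially.*

The proofs are in Appendices A.1–A.3. Theorem 1 explains the loss of rank. The residual $C_*$ acts in (1) as a weight decay generated by the data, and only its kernel survives. In case 2, the model needs a bias outside this kernel, and it obtains one by sending the mean embedding to infinity.

### 3.2 Exact geometries

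**Theorem 2 (Paths, cycles and products).**

1. *On a path with $n\ge4$ vertices, $K_*=xx^\top$ with $x_1<\dots<x_n$.*
2. *On a cycle with $n\ge5$ vertices, $(K_*)_{ij}=\kappa\cos(2\pi(i-j)/n)$ with $\kappa>0$.*
3. *Consider a product of $m\ge2$ paths and cycles, each with at least three vertices. Let the input be uniform. Obtain the label by moving a uniform coordinate by a uniform $\pm1$, staying in place if the move is blocked. Then the embedding is the orthogonal product of one strictly ordered line for each path and one regular polygon for each cycle.*

*All these data are nondegenerate. On cycles and tori, $b_*=0$ and convergence is exponential.*

So a two-dimensional grid of any size is embedded in exactly two dimensions, and a two-dimensional torus in exactly four.

A rooted tree of depth $\ell\ge2$ is *level-regular* if every vertex at depth $k<\ell$ has $q_k\geq1$ children, where $q_0\ge2$. A *path-star*, the main example of [1], has $q_1=\dots=q_{\ell-1}=1$. Write $|i|$ for the depth of $i$, and $i_k$ for its ancestor at depth $k$.

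Assign a vector $s_c$ to each non-root vertex $c$ as follows. For children $c,c'$ of one vertex of depth $k$, let $\langle s_c,s_{c'}\rangle=\delta_{cc'}-1/q_k$. Vectors with different parents are orthogonal. Each set of siblings is then a regular simplex in its own subspace.

**Theorem 3 (Trees).** *On a level-regular tree there are numbers $0<h_k(k+1)<\dots<h_k(\ell)$ such that, up to an isometry,*

$$u_i=\sum_{0\le k<\min(|i|,\,\ell-1)}h_k(|i|)\,s_{i_{k+1}}.$$

*In particular, $\operatorname{rank}K_*=q_0\cdots q_{\ell-2}-1$. If $|a|\le\ell-2$ and $g$ is a proper descendant of $a$, then the child of $a$ that leads to $g$ uniquely maximizes $(P_*)_{gc}$ among the children $c$ of $a$. On every path-star, $C_*b_*\neq0$.*

The arms of a path-star therefore become straight rays toward the vertices of a regular simplex, whatever their length. Edge training alone determines the correct first step toward every leaf. By Theorem 1, the rate on these graphs is exactly of order $t^{-1/2}$.

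### 3.3 Roles of the top eigenvectors

Suppose that $N$ is symmetric and $K_*\neq0$, and translate the $u_i$ so that $\sum_i\nu_iu_i=0$. Then

$$\bar\lambda=\frac{\sum_{ij}N_{ij}\langle u_i,u_j\rangle}{\sum_i\nu_i\|u_i\|^2}\le\lambda_2(R)$$

is the average eigenvalue of $R$, weighted by the variance of the embedding in each eigenspace.

**Theorem 4 (Spectral bias).** *Let $N$ be symmetric. For any unit vectors $w_i$, put $\rho=\sum N_{ij}\langle w_i,w_j\rangle$ and $1/k=\sum\nu_i\nu_j\langle w_i,w_j\rangle^2$. If $\rho\log k>\log3$, then $K_*\ne0$ and*

$$\bar\lambda\ge\frac{\rho\log k-\log 3}{\log n}.$$

*Under edge sampling, this has two consequences.*

1. *On planar graphs of bounded degree, $\bar\lambda\ge1-O(\log\log n/\log n)$.*
2. *On a random $q$-regular graph with fixed $q\ge3$, $\lambda_2(R)-\bar\lambda\to0$ in probability.*

In both cases, all but a vanishing fraction of the variance lies on eigenvalues within any fixed distance of $\lambda_2(R)$.

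The exact form of this bias is false. The retained directions need not be few, since a complete binary tree has rank $(n-3)/4$. They also need not be the top ones. On an $n_1\times n_2$ torus, the model keeps the frequency $(0,1)$ and discards every frequency $(j,0)$ with $2\le j<n_1/n_2$, although these have larger eigenvalues. This is a concrete benefit of the nonlinearity, as asked for in [6]: it removes harmonics of a coordinate that is already represented.

Even the leading nontrivial eigenvector can be lost.

**Theorem 5 (The Fiedler vector can be absent).** *Join one new vertex to every vertex of two disjoint $m$-dimensional hypercubes, where $m\ge22$, and use vertex sampling. Let $\zeta$ be $+1$ on one cube, $-1$ on the other, and $0$ on the new vertex. Then $\zeta$ spans the second eigenspace of both $A$ and $R$. However, $K_*$ has rank $2m$ and $K_*\zeta=0$. Thus $V_t^\top\zeta\to0$ from every full-rank initialization.*

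Theorems 2–5 are proved in Appendices A.4 and A.5.

## 4 Bilinear Models

The model of Section 3 cannot express a lookup table. We now consider the bilinear logits $VWV^\top$ of [2], which can. With frozen orthonormal embeddings, the row-by-row argument of [2] rules out any learned geometry.

**Proposition 4.1 (Frozen embeddings).** *Fix $V$ with $VV^\top=I$ and train $W$ by gradient flow. If $N_{ij}=N_{ik}=0$, then $e^{-\Theta_{ij}}-e^{-\Theta_{ik}}$ is constant. Hence the ranking of the non-neighbors of $i$ never changes.*

Next we train the embeddings as well and add an output bias. Let $N$ be symmetric, let $d\geq n$, and set

$$\Theta=VWV^\top+\mathbf 1\beta^\top,\qquad \dot V=-\nabla_V\mathcal L,\quad \dot W=-\eta\nabla_W\mathcal L,\quad \dot\beta=-\nabla_\beta\mathcal L. \tag{3}$$

We start from $\beta_0=0$ and $W_0=I$, as with a residual connection around a zero-initialized linear block. The matrix $W$ is unconstrained. Write $W_s=(W+W^\top)/2$.

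**Proposition 4.2 (Geometric memory is a local optimum).** *If $W_s\succeq0$, then $\mathcal L(\Theta)\ge\mathcal L_*$, and equality implies $P=P_*$ and $UW_sU^\top=K_*$. Moreover, if $U_*U_*^\top=K_*$, then $\mathcal L(HU_*^\top+\mathbf 1\beta^\top)\ge\mathcal L_*$ for all hidden states $H$ and all $\beta$.*

By the second statement, no network of any depth can lower the loss while the output embeddings are held at $U_*$.

We say that the flow *reaches geometric memory* if its parameters converge to a point with $W_s\succ0$, $P=P_*$ and $UW_sU^\top=K_*$. Its centered embeddings are then an invertible linear image of those in Section 3.

**Theorem 6 (Geometric memory or lookup table).** *Consider (3) with $\eta>0$ and $V_0$ of rank $n$.*

1. *If $\eta\,\sigma_n(V_0)^2>2$, then $P_t\to R$, the lookup table of the data.*
2. *There is $\eta_0(N,V_0)>0$ such that the flow reaches geometric memory whenever $\eta\le\eta_0$.*
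3. *Suppose the data come from a vertex-transitive graph and $0<\eta\sigma^2<2$. Then the flow reaches geometric memory whenever $V_0V_0^\top$ is close enough to $\sigma^2I$.*

For Gaussian embeddings $v_i\sim\mathcal N(0,\sigma^2I/d)$, we have $V_0V_0^\top\to\sigma^2I$ in probability as $d\to\infty$. So on every connected vertex-transitive graph, wide models have a sharp threshold at $\eta\sigma^2=2$. The proofs are in Appendix B.

## 5 Conclusions

The space of effective weights decides what CE training infers from local facts. Unconstrained weights give the asymmetric, intransitive memory of [2]. Tied weights give a maximum-entropy geometry that does not depend on the full-rank initialization. This identifies the solution and the worst-case rate asked for in [1], and shows that its description by top eigenvectors is only approximate.

Several questions remain. Our results concern gradient flow with the full softmax. For degenerate data with $C_*b_*=0$, we give only an upper bound on the rate. The threshold of Theorem 6 is proved sharp only on vertex-transitive graphs, and we do not analyze the dynamics of nonlinear transformers.

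## A Missing Proofs of Section 3

The standard facts (L) and (O), and Lemma 2, are stated in Appendix A.6. We write $z=C\mathbf 1=\nabla_b\Phi$. The derivative of $\Phi$ in $K$ is $C/2$.

### A.1 Proof of Proposition 3.1

On a sublevel set, $P_{ij}$ is bounded below whenever $N_{ij}>0$. For such pairs, $\Theta_{ik}-\Theta_{ij}\le c$ for all $k$. Take $k=i$ and sum around a directed cycle. The biases cancel, leaving

$$\tfrac12\sum(K_{ii}+K_{jj}-2K_{ij})\le nc.$$

Strong connectivity and centering now bound $K$. Every $j$ is a label, so every $b_k-b_j$ is bounded above. This bounds $b$.

The Hessian of $\mathcal L$ vanishes only in directions $x\mathbf 1^\top$. No nonzero direction $K+\mathbf 1b^\top$ with $K$ symmetric, $K\mathbf 1=0$ and $b^\top\mathbf 1=0$ has this form. Hence $\Phi$ is strongly convex on each sublevel set and has a unique minimizer. The first-order conditions are $z=0$, $C\succeq0$ on $\mathbf 1^\perp$, and $\langle C,K\rangle=0$. These are equivalent to (2). On each sublevel set we also obtain, for some $c>0$,

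$$\Phi(K,b)-\mathcal L_*\ge\tfrac12\langle C_*,K\rangle+c\|K-K_*\|^2+c\|b-b_*\|^2. \tag{4}$$

By uniqueness, every permutation preserving $N$ preserves $K_*$, $b_*$ and $Q_*$.

*Part 1.* By (2), $Q_*$ is feasible. The entrywise logarithm of $Q_*$ is $K_*$ plus row terms and column terms. For any feasible $Q$, Gibbs' inequality gives

$$-\langle Q,\log Q\rangle\le-\langle Q,\log Q_*\rangle=-\langle N,\log Q_*\rangle-\langle Q-N,K_*\rangle\le-\langle N,\log Q_*\rangle.$$

Equality holds throughout exactly when $Q=Q_*$.

*Part 2.* Transposition preserves the entropy problem, so $Q_*$ is symmetric. Thus $(Q_*)_{ij}=\alpha_i\alpha_je^{(K_*)_{ij}}$ with all $\alpha_i>0$. The Schur product theorem gives

$$Q_*\succeq\operatorname{diag}(\alpha)(\mathbf 1\mathbf 1^\top+K_*)\operatorname{diag}(\alpha).$$

Let $E=\mathbb R\mathbf 1\oplus\operatorname{range}K_*$. If $x\in E$ and $x^\top Q_*x=0$, then $\operatorname{diag}(\alpha)x\perp E$. In particular $\sum\alpha_ix_i^2=0$, so $x=0$. Since $N=Q_*$ on $E$, we get $\dim E\le n_+(N)$.

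Conversely, $K_*=0$ gives $Q_*=\nu\nu^\top\succeq N$, so $n_+(N)=1$. This is equivalent to $\lambda_2(R)\le0$.

*Part 3.* Suppose that $i,j$ are non-adjacent and $u_i=u_j$. Put $x=e_i/\nu_i-e_j/\nu_j$. Then $Q_*^\top x=0$ and $x^\top Nx=0$. Hence $C_*x=0$, which means $Q_*x=(N+N^\top)x$.

Columns $i$ and $j$ of $Q_*$ are proportional, so the left side is a multiple of a positive vector. The $i$-th entry of the right side is zero. Both sides therefore vanish, and $i,j$ have the same neighbors. ∎

### A.2 Proof of Theorem 1

The flow (1) reads

$$\dot U=-\Pi CU-z\mu^\top,\qquad \dot\mu=-U^\top z/n. \tag{5}$$

The loss decreases to some value $\mathcal L_\infty$, so $U$ and $b$ stay bounded. Since $\int\|\dot V\|^2dt<\infty$, the flow exists for all time and $\|V_t\|\lesssim1+\sqrt t$. Since $\|C\|_{\rm op}\le4$, we have $\sigma_n(V_t)\ge e^{-4t}\sigma_n(V_0)$. Multiplying the first equation of (5) by $\mu\neq0$ gives

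$$\|z\|\lesssim\|\dot U\|/\|\mu\|+\|\mu\|^{-2}. \tag{6}$$

The following lemma is proved in Appendix A.3.

**Lemma 1 (Slow windows).** *Suppose $V_t$ does not converge. Then $\|\mu_t\|\to\infty$, and $\mathcal L-\mathcal L_\infty\lesssim\|\mu\|\|\dot V\|$ for large $t$. Moreover, there are times $T_k\to\infty$ with $\int_{T_k}^{kT_k}\|\dot U\|\,dt\to0$.*

**Convergence.** We first show that, along a subsequence, $(K_t,b_t)$ converges to some $(\bar K,\bar b)$ uniformly on the windows $[T_k,kT_k]$. If $V_t$ converges, this holds with $T_k=k$.

Otherwise, choose $t_k$ in the $k$-th window of Lemma 1 with $\dot U(t_k)\to0$. Pass to a subsequence on which $(K,b)(t_k)\to(\bar K,\bar b)$. By (6), $\bar b$ is the unique minimizer of $\Phi(\bar K,\cdot)$, and the minimum is $\mathcal L_\infty$. Any other limit along these windows has first component $\bar K$ and loss $\mathcal L_\infty$. It is therefore the same point.

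Let $\bar C$ be the value of $C$ at this point. If $\bar C$ had a negative eigenvalue, Lemma 2 would give

$$\sqrt{kT_k}\gtrsim\|V_{kT_k}\|\ge\sigma_n(V_0)\,e^{-4T_k+\lambda(k-1)T_k/2},$$

which is false for large $k$. Hence $\bar C\succeq0$ and $\bar C\mathbf 1=0$.

Next, $\frac{d}{dt}\|V\|^2=-2\langle C,K\rangle-4b^\top z$ tends to $-2\langle\bar C,\bar K\rangle$ uniformly on the windows. Since $\|V_{T_k}\|^2\lesssim T_k$, a positive value of $\langle\bar C,\bar K\rangle$ would make $\|V_{kT_k}\|^2$ negative. So (2) holds at $(\bar K,\bar b)$, and $\mathcal L_\infty=\mathcal L_*$. Now (4) gives $(K_t,b_t)\to(K_*,b_*)$.

**A descent inequality.** By (4), the quantities $K-K_*$, $b-b_*$, $C-C_*$ and $z$ are all $O(F^{1/2})$. Split $\mathbf 1^\perp$ into $\operatorname{range}K_*$ and its orthogonal complement, and use subscripts $1,2$ for the blocks. Either block may be empty. For large $t$, define

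$$J=K_{21}K_{11}^{-1}=O(F^{1/2}),\qquad 
\Gamma=\frac12\begin{pmatrix}(K_{11}-K_*)K_{11}^{-1}&0\\ J&I\end{pmatrix}.$$

Multiplying out gives $\Gamma K+K\Gamma^\top=K-K_*+E$, where $E=O(F)$ and $E_{22}=JK_{11}J^\top\succeq0$. Only the $22$ block of $C_*$ is nonzero, so $\langle C,E\rangle\ge-O(F^{3/2})$. By convexity,

$$F\le\tfrac12\langle C,K-K_*\rangle+z^\top(b-b_*)\le\langle CU,\Gamma U\rangle+z^\top(b-b_*)+O(F^{3/2}).$$

Substituting (5), we obtain for large $t$

$$F/2\le\|\dot U\|\,\|\Gamma U\|+z^\top y,\qquad y=b-b_*-\Gamma b. \tag{7}$$

**Part 1.** It suffices to prove $\|\dot V\|\gtrsim F^{3/2}$, because $\dot F=-\|\dot V\|^2$. If $V_t$ converges, this follows from (L).

Otherwise $\|\mu\|\to\infty$. We have $\|U_2\|^2=\operatorname{Tr}K_{22}\lesssim F^{1/2}$, so $\|\Gamma U\|\lesssim F^{1/4}$ and $\|y\|\lesssim\min(1,\|\mu\|F^{1/4})$. Then (6) and (7) give

$$F\lesssim\|\dot U\|F^{1/4}+\|\mu\|^{-2}.$$

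If the first term dominates, then $\|\dot V\|\gtrsim F^{3/4}$. If the second dominates, Lemma 1 gives $\|\dot V\|\gtrsim F/\|\mu\|\gtrsim F^{3/2}$.

**Part 2.** By Cauchy–Schwarz, $\int_T^{2T}\|\dot V\|\,dt\le(TF(T))^{1/2}\lesssim T^{1/4}$. Hence $\|V_t\|\lesssim t^{1/4}$. Also $K\succeq bb^\top/\|\mu\|^2$ and $b_*^\top C_*b_*>0$, so (4) gives $F\gtrsim\|\mu\|^{-2}$. Together,

$$t^{-1/2}\gtrsim F\gtrsim\|\mu\|^{-2}\gtrsim t^{-1/2}.$$

**Part 3.** Here $b_*\in\operatorname{range}K_*$ and $(C_*)_{22}\succ0$. By (4), both $U_2$ and $\Gamma U$ are $O(F^{1/2})$. Let $\mu'=\mu-U_1^\top K_{11}^{-1}U_1\mu$, which is an orthogonal projection of $\mu$. Then $y_1=O(F^{1/2})$ and $U\mu'=(0,\,b_2-Jb_1)=(0,\,2y_2)$. Thus

$$y=UU_1^\top K_{11}^{-1}y_1+\tfrac12U\mu'+O(F).$$

By (5), the first term contributes $O(F^{1/2}\|\dot\mu\|)$ to $z^\top y$. For the second term, (5) and $C_{22}\succ0$ give

$$\|\mu'\|^2z^\top U\mu'=-(U\mu')^\top\dot U\mu'-(U\mu')^\top C\,U\mu'\le\|U_2\|\,\|\dot U\|\,\|\mu'\|^2.$$

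The last term contributes $O(F^{3/2})$. So (7) gives $F\lesssim F^{1/2}\|\dot V\|$. Hence $\dot F\le-cF$ for some $c>0$. ∎

### A.3 Proof of Lemma 1

In this proof, $F=\mathcal L-\mathcal L_\infty$. Since $V_t$ does not converge, $F>0$ at all times. By (L), $V_t$ has no cluster point, so $r=\sqrt n\|\mu\|\to\infty$.

For $X\in\mathbb R^{n\times d}$ with $X^\top\mathbf 1=0$, define

$$g(X,r)=\Phi(XX^\top,\ rXe_1/\sqrt n)-\mathcal L_\infty,\qquad a=\|\nabla_Xg\|.$$

At each time, choose an orthogonal matrix $O$ such that $O^\top\mu$ is a positive multiple of $e_1$, and put $X=UO$. The loss is invariant under $V\mapsto VO$, so

$$F=g,\qquad \|\dot U\|=a,\qquad \dot r=-g_r,\qquad -\dot F=\|\dot V\|^2\ge a^2+g_r^2. \tag{8}$$

On $S=\{r>1,\ 0<g<1\}$, both $X$ and the arguments of $\Phi$ are bounded. Hence $S$ and $g|_S$ are definable in $\mathbb R_{\rm an}$.

**Step 1: estimates for large $r$.** We claim that there is a constant $c_0$ for which the following hold on $S$ for large $r$. Each $o(1)$ is uniform in $X$.

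- (a) $r|g_r|\le c_0g+a$.
- (b) $g\le c_0(r|g_r|+a)$ when $g$ is small.
- (c) $r|H_r|\le o(1)(1+\|\nabla_XH\|)$ for each bounded definable $C^1$ function $H$ on an open subset of $S$.
- (d) $r|\phi'-g_r|\le o(1)\,a$ on the set $\{g=\phi(r)\}$, for each definable $\phi$.

By definable choice, an estimate that fails along a sequence with $r\to\infty$ fails along a definable curve $X(r)$. This curve is bounded, so $rX'(r)\to0$ by (O). Along it,

$$r\,\frac{dH}{dr}=rH_r+o(1)\|\nabla_XH\|.$$

For bounded $H$, the left side tends to zero, which proves (c). Taking $H=g$ on $\{g=\phi\}$ proves (d).

For (a) and (b), the curve is definable in $\mathbb R_{\rm an}$. Thus $g\sim cr^l$ and $r\,dg/dr=(l+o(1))g$ along it. A failure of (a) would give $(r|g_r|-a)/g\to\infty$, which contradicts the displayed identity. A failure of (b) would give $g\to0$ and $(r|g_r|+a)/g\to0$. The first limit forces $l<0$ and the second forces $l=0$.

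By (b) and (8), $F\le\sqrt2\,c_0r\|\dot V\|$, as the lemma asserts. Put $\tau=F/r^2$ and $\omega=|\dot r|/r$. Then (a) and (b) give

$$\omega\le c_0\tau+a,\qquad \tau\le-2c_0^2\dot F/F. \tag{9}$$

**Step 2: a bounded control function.** For $0<y<1$, let $\alpha(r,y)$ be the minimum of $a$ on the compact set $\{X:g(X,r)=y\}$. Set $\alpha=\infty$ if this set is empty. Choose a definable minimizer $X(r,y)$.

Differentiating $g(X(r,y),r)=y$ gives $1/\alpha\le\|\partial_yX\|$ for all but finitely many $y$. Each coordinate of $X(r,\cdot)$ is bounded and piecewise monotone, with a number of pieces bounded independently of $r$. Therefore $\int_0^1dy/\alpha(r,y)\le B$ for a constant $B$.

Fix $\delta>0$ and define

$$w(r,y)=\min\Big\{\frac1{\alpha(r,y)},\ \frac{r^2}{\delta y}\Big\},\qquad \psi(r,y)=\int_0^yw(r,y')\,dy'\in[0,B].$$

By (O), $\psi$ is definable. For large $r$, cell decomposition gives finitely many $C^1$ graphs $y=\phi_j(r)$ off which $\psi$ is $C^1$ and $\psi_y=w$.

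The function $\psi$ is locally Lipschitz in $y$, locally uniformly in $r$. It is also continuous off the graphs, so it is continuous. The proof of (c), with $y$ in place of $X$, gives $r|\psi_r|\le1+w$ off the graphs for large $r$. Hence $\psi$ is locally Lipschitz for large $r$, and $\Psi(t)=\psi(r(t),F(t))$ is locally Lipschitz for large $t$.

**Step 3: the control inequality.** We claim that for almost every large $t$,

$$a+2\dot\Psi\le2\delta\tau. \tag{10}$$

Suppose first that $(r,F)$ is off the graphs. Apply (c) to $H=\psi(r,g(X,r))$ and use (8):

$$\dot\Psi\le H_r\dot r-wa^2\le o(1)(1+wa)\,\omega-wa^2.$$

If $a\ge\delta\tau$, then $wa\ge1$ and $\omega\le(1+c_0/\delta)a$. So $\dot\Psi\le-wa^2/2\le-a/2$. If $a<\delta\tau$, then $wa\le1$ and $\omega\le(c_0+\delta)\tau$. So $\dot\Psi\le o(1)\tau$. Both cases give (10).

At almost every time with $F=\phi_j(r)$, we have $\dot F=\phi_j'\dot r$ and $\dot\Psi=\dot r\,\frac{d}{dr}\psi(r,\phi_j(r))$. The latter is $o(1)\omega$ by (O). By (8) and (d),

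$$a^2\le g_r(\phi_j'-g_r)\le o(1)\,\omega a.$$

Thus $a=o(1)\omega$, and (9) gives $\omega\le2c_0\tau$. Again (10) follows.

**Step 4: integration.** By (9) and (10),

$$\int_1^Ta\,dt\le O_\delta(1)+4c_0^2\,\delta\log\frac1{F(T)}.$$

We have $F(T)\ge T^{-2}$ for arbitrarily large $T$. Otherwise the bounds $\int_{2^j}^{2^{j+1}}\|\dot V\|\,dt\le(2^jF(2^j))^{1/2}$ would be summable, and $V_t$ would converge. Since $\delta$ is arbitrary and $c_0$ does not depend on it,

$$\liminf_{T\to\infty}\frac1{\log T}\int_1^Ta\,dt=0.$$

Fix $k\ge2$. If $\int_T^{kT}a\,dt\ge1/k$ for all $T\ge k$, this lower limit would be at least $1/(k\log k)$. So some $T_k\ge k$ has $\int_{T_k}^{kT_k}a\,dt<1/k$. ∎

### A.4 Proofs of Theorems 2 and 3

Write $\mathcal E_M(x)=\sum_{ij}M_{ij}|x_i-x_j|^2$. Since $Q_*$ and $N$ have the same marginals,

$$x^\top C_*x=\mathcal E_N(x)-\mathcal E_{Q_*}(x)\ge0.$$

We use a consequence of the Perron–Frobenius theorem.

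**(PF)** Let $\Delta$ be diagonal and let $M$ be symmetric with positive entries. If $\Delta-M\succeq0$, then its kernel is zero or is spanned by a positive vector.

**Paths.** Assume only that $N_{ij}=0$ for $|i-j|>1$. In the increments $y_s=x_{s+1}-x_s$, the form $\mathcal E_N$ is diagonal. Each $(x_i-x_j)^2$ has nonnegative coefficients in $y$, and the pair $(1,n)$ contributes to every coefficient. So the matrix of $\mathcal E_{Q_*}$ has positive entries.

By (PF), $\ker C_*\cap\mathbf 1^\perp$ is zero or is spanned by a strictly increasing vector. If $K_*\ne0$, this proves the stated form and nondegeneracy. For a path with $n\ge4$, Proposition 3.1(3) applied to vertices $1$ and $3$ gives $K_*\neq0$.

**Cycles.** Let $n\ge3$, and allow the walk to stay in place with probability $1-\theta<1$. By symmetry, $b_*=0$ and $P_*$ is circulant, with entries $p_j>0$. For the character $\chi_k(i)=e^{2\pi\sqrt{-1}\,ik/n}$ with $1\le k<n$,

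$$\frac{\mathcal E_{Q_*}(\chi_k)}{\mathcal E_N(\chi_k)}=\frac1\theta\sum_{j=1}^{n-1}p_j\,\gamma_j(k)^2,\qquad \gamma_j(k)=\frac{\sin(\pi jk/n)}{\sin(\pi k/n)}.$$

We need the classical inequality $|\gamma_j(k)|\le\gamma_j(1)$ (cf. [18]). To prove it, put $\varphi=\pi k/n$. For $1\le i<n$,

$$\gamma_j(k)\sin i\varphi=\sum_s\sin s\varphi,\qquad s=i-j+1,\ i-j+3,\ \dots,\ i+j-1.$$

Terms with $s\le0$ or $s\ge n$ vanish or cancel against their reflections $-s$ or $2n-s$. What remains says that $(\sin i\varphi)_i$ is an eigenvector, with eigenvalue $\gamma_j(k)$, of a $0/1$ matrix that does not depend on $k$. For $k=1$ the eigenvector is positive, so $\gamma_j(1)$ is the spectral radius.

For $2\le k\le n-2$, the inequality is strict at $j=2$. The ratio of the two forms is at most $1$ at $k=1$, so it is below $1$ at these $k$. Hence $K_*=\kappa\cos(2\pi(i-j)/n)$. By Proposition 3.1(2), $\kappa>0$ exactly when $\lambda_2(R)>0$, and the data are then nondegenerate. This includes $\theta=1$ with $n\ge5$.

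**Products.** The $s$-th coordinate follows the lazy walk $R_s=(1-1/m)I+R_s^0/m$, where $R_s^0$ is the symmetric walk on that factor. Since $\lambda_2(R_s^0)\ge-1/2$, we have $\lambda_2(R_s)>0$. The preceding cases therefore describe the optimum $(K_s,b_s,P_s)$ for $R_s$. Put

$$K_{ij}=\sum_s(K_s)_{i_sj_s},\qquad b_j=\sum_s(b_s)_{j_s}.$$

Then $P=\bigotimes_sP_s$, and each $P_s$ is symmetric and stochastic with positive entries.

For $x_s\in[-1,1]$, we have $1-\prod x_s\le\sum(1-x_s)$, with strict inequality if at least two $x_s$ differ from $1$. This follows by induction from $(1-x)(1-x')\ge0$. Letting each factor act on its own coordinate, we obtain

$$I-P\preceq\sum_s(I-P_s)\preceq\sum_s(I-R_s)=I-R.$$

So $C=2(P-R)/n\succeq0$. On functions of coordinate $s$ alone, $P-R$ acts as $P_s-R_s$. Thus $CK=0$, and (2) holds.

By the strict inequality, $\ker C$ contains only sums of functions of one coordinate. Nondegeneracy therefore passes from the factors to the product. This proves Theorem 2. ∎

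**Trees.** Fix a vertex $a$ of depth $k<\ell$. Take a vector $\xi$ indexed by its children and a profile $h(k+1),\dots,h(\ell)$. Define $x_{a,\xi,h}(i)=\xi_ch(|i|)$ if $i$ lies in the subtree of the child $c$, and $0$ otherwise. Let $E_a$ be the span of these vectors with $\sum_c\xi_c=0$.

The spaces $E_a$, together with the space $E_{\rm rad}$ of functions of depth, form an orthogonal decomposition of $\mathbb R^n$. On each level, this is the Haar decomposition. By symmetry, the entries of $K_*$ and $Q_*$ depend only on the depths of the two vertices and of their lowest common ancestor. Hence $K_*$ preserves each space. On $E_a$ it acts only on the profile $h$, through a map that depends only on $k$.

Let $\|\xi\|=1$, and put $y_s=h(s)-h(s-1)$ with $h(k)=0$. Then $\mathcal E_N(x_{a,\xi,h})=y^\top\Delta_ky$, where $\Delta_k$ is diagonal and does not depend on $\xi$. The form $\mathcal E_{Q_*}(x_{a,\xi,h})$ has three kinds of terms, with positive weights that do not depend on $\xi$:

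- Pairs in the subtree of one child give $(h(s)-h(s'))^2$.
- Pairs with exactly one vertex strictly below $a$ give $h(s)^2$.
- Pairs in the subtrees of different children give
$$\sum_{c\ne c'}(\xi_ch(s)-\xi_{c'}h(s'))^2=(q_k-1)\big(h(s)^2+h(s')^2\big)+2\Big(1-\big(\textstyle\sum_c\xi_c\big)^2\Big)h(s)h(s').$$

If $\sum_c\xi_c=0$, all these terms have nonnegative coefficients in $y$, and $h(\ell)^2$ contributes to every coefficient. So the form is $y^\top M_ky$, where $M_k$ has positive entries. By (PF), the profiles in $\ker C_*\cap E_a$ are multiples of one positive, strictly increasing profile $h_k$. After rescaling $h_k$, the restriction of $K_*$ to $E_a$ is either zero or

$$\sum_\xi x_{a,\xi,h_k}\,x_{a,\xi,h_k}^\top, \tag{11}$$

where $\xi$ runs over an orthonormal basis of the sum-zero vectors.

Up to a constant, a radial function is $x_{a,\xi,h}$ with $a$ the root and $\xi=\mathbf 1/\sqrt{q_0}$. Its matrix $M_{\rm rad}$ has nonnegative entries, as for a path. The third kind of term shows that $M_{\rm rad}<M_0$ in every entry. For $y\ne0$,

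$$y^\top M_{\rm rad}y\le|y|^\top M_{\rm rad}|y|<|y|^\top M_0|y|\le y^\top\Delta_0y.$$

So $\ker C_*$ contains no nonconstant radial function, and $K_*$ vanishes on $E_{\rm rad}$.

It remains to decide when (11) occurs. Let $c\ne c'$ be children of $a$. If $k\le\ell-2$, they are non-adjacent and have different neighborhoods. Proposition 3.1(3) then gives $K_*(e_c-e_{c'})\ne0$, so (11) holds.

If $k=\ell-1$ and (11) held, then $x=e_c-e_{c'}$ would lie in $\ker C_*$. This gives $x^\top Q_*x=x^\top Nx=0$. By symmetry $(Q_*)_{cc}=(Q_*)_{cc'}$, so $x^\top K_*x=0$, a contradiction.

Since $\sum_\xi\xi_c\xi_{c'}=\delta_{cc'}-1/q_k$, the formula for $u_i$ follows. Levels with $q_k=1$ contribute nothing. The rank is $\sum_{k\le\ell-2}q_0\cdots q_{k-1}(q_k-1)$, which telescopes to the stated value.

Siblings have equal biases. If $c$ leads to $g$ and $c'$ is a sibling of $c$, then

$$\log\frac{(P_*)_{gc}}{(P_*)_{gc'}}=\langle u_g,u_c-u_{c'}\rangle=h_k(|g|)\,h_k(k+1)>0.$$

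Finally, consider a path-star with root $o$. The vector $b_*$ is radial and centered, so $C_*b_*=0$ would force $b_*=0$. Since $u_o=0$ and $K_*\mathbf 1=0$, Jensen's inequality would then give $(P_*)_{io}\le1/n$, strictly for $i\ne o$. Thus $(Q_*^\top\mathbf 1)_o<1/n$. But $(N^\top\mathbf 1)_o\ge q_0/(2n)\ge1/n$ under either sampling. This contradiction proves Theorem 3. ∎

### A.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** By symmetry, we can write

$$(Q_*)_{ij}=\nu_i\nu_j\exp(\langle u_i,u_j\rangle-c_i-c_j).$$

Put $\bar c=\sum\nu_ic_i$ and $H=-\sum\nu_i\log\nu_i$. The entries of $Q_*$ sum to $1$, so Jensen's inequality gives $\bar c\ge0$. The definition of the loss and the bound $(Q_*)_{ii}\le\nu_i$ give

$$\sum N_{ij}\langle u_i,u_j\rangle=H-\mathcal L_*+2\bar c,\qquad \sum\nu_i\|u_i\|^2\le H+2\bar c.$$

If $H>\mathcal L_*$, it follows that $K_*\neq0$ and $\bar\lambda\ge(H-\mathcal L_*)/H\ge(H-\mathcal L_*)/\log n$.

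Now compare with the logits $\langle w_i,w_j\rangle\log k+\log\nu_j$, which are feasible up to row constants. For $|x|\le1$, we have $k^x\le1+x\log k+kx^2$. Also $\sum\nu_i\nu_j\langle w_i,w_j\rangle\le k^{-1/2}$. By Jensen's inequality,

$$\mathcal L_*\le H-\rho\log k+\log\sum_{ij}\nu_i\nu_jk^{\langle w_i,w_j\rangle}\le H-\rho\log k+\log3.$$

This proves the general bound.

A planar graph has a set of $O(n/\sqrt s)$ vertices whose removal leaves components of size at most $s$ [19]. Treat the removed vertices as singleton parts. Let $w_i$ be the standard basis vector indexed by the part containing $i$. For bounded degree, $\rho\ge1-O(s^{-1/2})$ and $k=\Omega(n/s)$. Taking $s=\lceil\log^2n\rceil$ proves part 1.

For part 2, fix $r$. With high probability, the graph is connected and all but $o(n)$ vertices have a tree neighborhood of radius $r+1$. For such $i$, let $w_i\in\mathbb R^n$ equal $(rq(q-1)^{s-1})^{-1/2}$ on the vertices at distance $s\in[r]$ from $i$, and zero elsewhere. For the other vertices, let $w_i=e_i$.

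Two adjacent vertices with tree neighborhoods have inner product $(1-1/r)\,2\sqrt{q-1}/q$. Vectors at distance greater than $2r$ are orthogonal, so $k\ge n/q^{2r+1}$. Hence

$$\bar\lambda\ge(1-1/r)\,2\sqrt{q-1}/q-o(1).$$

Friedman's theorem [20] states that $\lambda_2(R)\le2\sqrt{q-1}/q+o(1)$ with high probability. Since $r$ is arbitrary, part 2 follows. ∎

**Proof of Theorem 5.** Let $o$ be the new vertex and $M=2^m$. Identify each cube with $\{\pm1\}^m$. The space $\mathbb R^n$ is the orthogonal sum of $\operatorname{span}(\mathbf 1,e_o)$, the line $\mathbb R\zeta$, and the lines of the nonconstant characters of either cube.

On a character of degree $k$, $A$ has eigenvalue $m-2k$. On $\zeta$, it has eigenvalue $m$. Both $R$ and $R^\top$ have these eigenvalues divided by $m+1$. On $\operatorname{span}(\mathbf 1,e_o)$, each of $A$ and $R$ has its Perron eigenvalue and one negative eigenvalue. So $\zeta$ spans the second eigenspace.

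We construct a solution of (2). Let $K_{ij}=\kappa\langle i,j\rangle$ when $i,j$ lie in the same cube, and $0$ otherwise. Let the bias of $o$ exceed the common bias of the other vertices by $\log(Mx)$. Put $\tau=\tanh\kappa$ and $Z=(1-\tau^2)^{-m/2}$. From a cube vertex, the probabilities of predicting $o$, the same cube and the other cube are

$$(p_0,p_1,p_2)=\frac{(x,\,Z,\,1)}{x+Z+1}.$$

The condition $C\mathbf 1=0$ is

$$p_0+\frac{x}{2M(x+2)}=\frac1{m+1}. \tag{12}$$

The left side increases in $x$ from $0$ to above $1$. So (12) determines $x>0$ continuously in $\kappa$.

On a character of degree $k$, both $P$ and $P^\top$ have eigenvalue $p_1\tau^k$. The product $p_1\tau$ is zero at $\kappa=0$, and its lower limit as $\kappa\to\infty$ is at least $m/(m+1)$. Choose $\kappa>0$ with $p_1\tau=(m-2)/(m+1)$. Then $CK=0$.

It remains to check $C\succeq0$. By (12), $p_1\le(m+\epsilon)/(m+1)$ with $\epsilon=(m+1)/(2M)$. Since $(m-4)\epsilon\le4$,

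$$\tau\ge\frac{m-2}{m+\epsilon}\ge1-\frac2{m-2}.$$

Bernoulli's inequality gives $p_1\tau^k\ge(m-2k)/(m+1)$. So $C$ is nonnegative on every character.

Next, $1-\tau^2\le4/(m-2)$. Hence $Z\ge M((m-2)/16)^{m/2}\ge8M$ for $m\ge22$. By (12), $p_0\ge1/(2(m+1))$, so $x\ge p_0Z\ge2$. The eigenvalue of $P$ and $P^\top$ on $\zeta$ is therefore

$$p_1-p_2=1-p_0-2p_2\ge\frac m{m+1}+\frac1{4M}-\frac2Z\ge\frac m{m+1}.$$

Finally, $C\mathbf 1=0$ and $C_{oo}>0$, so $C$ is nonnegative on $\operatorname{span}(\mathbf 1,e_o)$. Thus $K=K_*$. This matrix has rank $2m$ and annihilates $\zeta$. Since $\zeta\perp\mathbf 1$, Theorem 1 gives $\|V_t^\top\zeta\|^2=\zeta^\top K_t\zeta\to0$. ∎

### A.6 Useful results

**(L) Analytic gradient flows [21, 22].** Let $f$ be real analytic. For each compact set and each value $c$, there is $\theta\in(0,1)$ such that $|f-c|^\theta\lesssim\|\nabla f\|$ at all points of the set where $|f-c|$ is small. A gradient trajectory with a cluster point converges to it. Every local minimizer is Lyapunov stable.

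**(O) Definable functions [23, 24].** The structure $\mathbb R_{\rm an}$ is generated by semialgebraic sets and analytic functions restricted to compact boxes. It is o-minimal, as is its expansion $\mathbb R_{\rm an,exp}$. "Definable" refers to the latter unless stated otherwise.

Both structures admit definable choice, $C^1$ cell decomposition, and piecewise monotonicity with uniformly many pieces in families. A bounded definable function satisfies $rh'(r)\to0$ as $r\to\infty$, since $rh'$ has a limit and a nonzero limit would make $h$ unbounded. A positive $\mathbb R_{\rm an}$-definable function satisfies $h\sim cr^l$ and $rh'/h\to l$ for some $c>0$ and rational $l$. Finite parametric integrals of nonnegative $\mathbb R_{\rm an}$-definable functions are definable in $\mathbb R_{\rm an,exp}$.

**Lemma 2 (Escape).** *Let $M\in\mathbb R^{n\times n}$ be symmetric with a negative eigenvalue. There is $\lambda>0$ with the following property. If $\dot Y=-M(t)Y$ and $\|M(t)-M\|_{\rm op}\le\lambda/2$ on $[T,T']$, then*

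$$\|Y(T')\|\ge\sigma_n(Y(T))\,e^{\lambda(T'-T)/2}.$$

*Proof.* Let $-\lambda$ be the negative eigenvalue closest to zero. Split $x=x_-+x_+$ into the negative and nonnegative spectral parts of $M$. Put $q=\|x_-\|^2-\|x_+\|^2$. Along $\dot x=-M(t)x$,

$$\dot q\ge2\lambda\|x_-\|^2-\lambda\|x\|^2=\lambda q.$$

We may assume $\sigma_n(Y(T))>0$. Choose $v$ with $\|v\|\le1/\sigma_n(Y(T))$ such that $Y(T)v$ is a unit vector in the negative subspace. Apply the inequality to $x=Yv$. ∎

## B Missing Proofs of Section 4

### B.1 Proofs of Propositions 4.1 and 4.2

With frozen orthonormal embeddings, $\dot\Theta=N-Q$. If $N_{ij}=0$, then

$$\frac{d}{dt}e^{-\Theta_{ij}}=\frac{\nu_i}{\sum_le^{\Theta_{il}}},$$

which does not depend on $j$. This proves Proposition 4.1.

For symmetric $N$, we have $G_*=C_*/2\succeq0$, $G_*\mathbf 1=0$ and $G_*U_*=0$. Convexity gives

$$\mathcal L(\Theta)\ge\mathcal L_*+\langle G_*,\Theta\rangle,$$

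with equality only if $\Theta-K_*-\mathbf 1b_*^\top$ has the form $x\mathbf 1^\top$. For the bilinear model, the inner product is $\langle G_*,VW_sV^\top\rangle\ge0$. If $\mathcal L(\Theta)=\mathcal L_*$, then $P=P_*$ and $UWU^\top=\Pi\Theta\Pi=K_*$. Symmetrizing gives $UW_sU^\top=K_*$. For $\Theta=HU_*^\top+\mathbf 1\beta^\top$, the inner product is zero. This proves Proposition 4.2. ∎

### B.2 Proof of Theorem 6

The flow is

$$\dot V=-GVW^\top-G^\top VW,\qquad \dot W=-\eta V^\top GV,\qquad \dot\beta=-G^\top\mathbf 1.$$

Write $V_0=V_0'E^\top$, where $V_0'=(V_0V_0^\top)^{1/2}$ and $E^\top E=I_n$. The solution has the form $V=V'E^\top$ and $W=I+E(W'-I)E^\top$, where $(V',W',\beta)$ solves the same equations. We may therefore assume $d=n$ and $V_0=V_0'$. Differentiation shows that

$$WW^\top+W^\top W-\eta V^\top V=2I-\eta V_0^\top V_0 \tag{13}$$

at all times.

**Part 1.** By (13), $V^\top V\succeq cI$ for some $c>0$. Hence

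$$-\dot{\mathcal L}\ge\eta\|V^\top GV\|^2\ge\eta c^2\|Q-N\|^2.$$

So $Q\to N$ along a sequence of times. The divergence $\mathrm{KL}(N\|Q)$ differs from the loss by a constant, so it decreases to zero. Pinsker's inequality gives $P_t\to R$.

**Part 2.** Put $b=UW^\top\mu+\beta$ and $g(U,W,b)=\mathcal L(UWU^\top+\mathbf 1b^\top)-\mathcal L_*$. On the region $\|W-I\|_{\rm op}\le1/2$, we have $g\ge0$ by Proposition 4.2. Sublevel sets of $g$ in this region are compact. Indeed, the argument of Appendix A.1, applied to the two directions of an edge, bounds $x^\top W_sx$ for the difference $x$ of the two embeddings.

Let $p=\|\nabla_{V,\beta}\mathcal L\|$ and $q=\|\nabla_W\mathcal L\|$. With $z=\nabla_\beta\mathcal L=\nabla_bg$, the chain rule gives

$$\Pi\nabla_V\mathcal L=\nabla_Ug+z\mu^\top W,\qquad \nabla_W\mathcal L=\nabla_Wg+\mu z^\top U.$$

On each such sublevel set, it follows that

$$\|\nabla_{U,b}\,g\|\lesssim(1+\|\mu\|)p,\qquad \|\nabla g\|\lesssim(1+\|\mu\|)p+q. \tag{14}$$

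First take $\eta=0$, so that $W=I$. Let $g_\infty$ be the limit of $g$. Unless the flow is stationary, (L) and (14) give, for large $t$,

$$-\frac{d}{dt}(g-g_\infty)^{1-\theta}\gtrsim\frac{p}{1+\|\mu\|}\ge\Big|\frac{d}{dt}\log(1+\|\mu\|)\Big|.$$

Thus $\mu$ is bounded and $\int p\,dt<\infty$. The parameters converge to a critical point, at which $CV=0$. Since $\dot V=-CV$ and $V_0$ has full rank, Lemma 2 gives $C\succeq0$ there. So (2) holds and $g_\infty=0$.

Now fix a small $\epsilon>0$. By continuous dependence on $\eta$, there are $T$ and $\eta_0\le1$ such that $g(T)<\epsilon$ and $\|W_T-I\|<1/8$ for all $\eta\le\eta_0$.

As long as $\|W-I\|_{\rm op}\le1/2$, (13) gives $\sqrt\eta\,(1+\|\mu\|)\lesssim1$. Put $s=(p^2+\eta q^2)^{1/2}$, so that $\dot g=-s^2$. By (L) and (14), $\sqrt\eta\,g^\theta\lesssim s$ after time $T$. While $g>0$, this yields

$$-\frac{d}{dt}g^{1-\theta}\gtrsim\sqrt\eta\,s\ge\|\dot W\|,$$

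with constants independent of $\eta$ and $\epsilon$. So $W$ moves by $O(\epsilon^{1-\theta})$ after time $T$. For small $\epsilon$, it never leaves the region. Then $\int s\,dt<\infty$, so the parameters converge, and $\sqrt\eta\,g^\theta\lesssim s$ forces $g\to0$. Proposition 4.2 completes this part.

**Part 3.** First let $V_0=\sigma I$. Consider the parameters for which $V$ and $W$ commute with all automorphisms of the graph, $W=W^\top$, and $\beta=0$. There $\Theta$ is symmetric, and transitivity makes all softmax denominators equal. So $G$ is symmetric and $C\mathbf 1=0$. This set of parameters is therefore invariant under the flow. On it, $\dot V=-CVW$ and $\mu$ is constant.

Put $\gamma=1-\eta\sigma^2/2>0$. By (13), $W^2=\gamma I+\frac\eta2V^\top V$. Hence $W$ is never singular, and it stays positive definite with $W\succeq\sqrt\gamma I$. Proposition 3.1 bounds $UWU^\top$, and therefore $U$, $V$ and $W$. By (L), the parameters converge to a critical point $(\bar V,\bar W,0)$, at which $\bar C\bar V=0$.

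Let $B=(\gamma I+\frac\eta2VV^\top)^{1/2}$, with limit $\bar B$. Then $VW=BV$, so $\dot V=-CBV$ and $V$ keeps full rank. The bounded matrix $Y=\bar B^{1/2}V$ solves $\dot Y=-M(t)Y$, where $M(t)\to\bar B^{1/2}\bar C\bar B^{1/2}$. Lemma 2 forces $\bar C\succeq0$. Thus (2) holds for $K=\bar U\bar W\bar U^\top$, and the limiting loss is $\mathcal L_*$.

Since $\bar W\succ0$, Proposition 4.2 shows that this limit is a local minimizer in the full parameter space. After rescaling $W$, (3) is an analytic gradient flow. By (L), the limit is Lyapunov stable, and all nearby critical points have the same loss.

If $V_0$ is close enough to $\sigma I$, its trajectory therefore enters a small neighborhood of this point and stays close to it. It converges to a point with $W_s\succ0$ and loss $\mathcal L_*$. By Proposition 4.2, the flow reaches geometric memory. ∎
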